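# A Sharp Packing Bound for Painlevé-Kuratowski Convergence of Solution Sets of Monotone Strong Vector Equilibrium Problems with Domination Structure

Claude

*Autonomous unpublished manuscript*

**Abstract :** We consider finite-dimensional monotone strong vector equilibrium problems with a fixed feasible set and a domination structure of pointed solid cones in $\mathbb R^m$, $m\ge2$. Suppose that the solution sets converge in the lower Painlevé-Kuratowski sense under all solvable perturbations of size $o(1)\|y-x\|$. We prove that the number of solutions is then at most the largest number of dual cones that pairwise meet only at the origin. This bound is attained whenever it is finite. For rotated copies of one cone, the maximum is attained by an affine variational inequality. For the Pareto cone we construct such problems with $3\cdot2^{m-2}$ solutions. This is optimal for $m=2,3$, and within a factor $4/3$ of optimal for every $m$. If a single angle of the Pareto cone is widened slightly, the maximum is exactly $2^m$.

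**Keywords :** strong vector equilibrium problem; domination structure; Painlevé-Kuratowski convergence; monotonicity; packing of cones

**2010 Mathematics Subject Classification :** 49J40; 49J53; 52C17

---

## 1 Introduction

A strong solution of a vector equilibrium problem must satisfy all criteria at once, so a small change of the data can destroy it. Upper Painlevé-Kuratowski convergence of the solution sets usually follows from closedness. Lower convergence, which says that no solution is lost, is much more restrictive.

A common approach to lower convergence goes back to Zhao [15] and uses a hypothesis, now denoted $(H_g)$, on the gap functions of the perturbed problems. In [7], Fang, Li and Teo applied it to weak vector variational inequalities. In [2], Anh et al. treated vector quasi-equilibrium problems. For a fixed ordering cone, Uderzo [13] gave conditions for the stability of ideal efficient solutions. In another direction, monotone problems are known to have at most one solution generically; see Zarantonello [14] for operators and Peng, Yu and Xiu [12] for a class of vector Ky Fan inequalities.

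Fu and Wang [8] studied strong problems in which the ordering cone $P(x)$ varies with the point. For these problems, Bantaojai and Wangkeeree [3] studied upper convergence and tied lower convergence to $(H_g)$. That hypothesis involves the perturbed solution sets, and one would like to replace it by assumptions on the limit problem alone.

This paper determines how large a solution set any such improvement can cover, for finite-dimensional monotone problems with a fixed feasible set and pointed solid cones. We call a problem *stable* if lower convergence holds under all solvable perturbations of size $o(1)\|y-x\|$. Let $\nu(P)$ be the largest number of dual cones $P(x)^*$ that pairwise meet only at the origin. We show that a stable monotone problem has at most $\nu(P)$ solutions, and that this is sharp for every $P$ with $\nu(P)<\infty$. The upper bound needs no continuity or convexity of the mappings. For a constant cone $\nu(P)=1$, in agreement with generic uniqueness.

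The main example shows how much changes when the cone rotates. With rotated copies of $\mathbb R^m_+$, a stable monotone affine problem can have $3\cdot2^{m-2}$ solutions, but never $2^m$. The underlying geometric question is how many orthants can be placed in $\mathbb R^m$ so that they touch only at the origin.

The closest earlier work known to us concerns acute sets, that is, finite sets in which every three points form an acute triangle. They have fewer than $2^m$ points by Danzer and Grünbaum [5] (see also [10]), and at most five points in $\mathbb R^3$ by Croft [4]. Gerencsér and Harangi [9] constructed acute sets of size $2^{m-1}+1$. Acute sets govern the special case of vector optimization (Remark 4.5). For $m\ge3$ our examples are larger than those of [9], and for $m=3$ they exceed what any optimization problem can reach. We borrow from [9] the idea of successively smaller perturbations, but the doubling construction is different. For packings of cones in which contact is allowed, see [11]. We do not determine the exact maximum for the orthant when $m\ge4$.

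Section 2 states the problem and collects some tools. Section 3 proves the bound and its sharpness. Section 4 contains the construction for Pareto cones and the proof that it is optimal for three criteria.

## 2 Preliminaries

Throughout, $m\ge2$, the set $A\subset\mathbb R^d$ is nonempty, compact and convex, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. A *cone* is always closed, convex and pointed, with nonempty interior. The dual of a cone $C$ is the cone $C^*=\{p:\langle p,v\rangle\ge0\ \forall v\in C\}$. A *domination structure* assigns a cone $P(x)\subset\mathbb R^m$ to each $x\in A$.

Let $E$ be a set, and let $T:A\to2^E$ and $f:E\times A\times A\to2^{\mathbb R^m}$ have nonempty values. We study the problem

$$\text{(GSVEP)}\quad\begin{cases}\text{find }x\in A\text{ such that every }y\in A\text{ admits }t\in T(x)\\ \text{with } f(t,x,y)\subset P(x),\end{cases}$$

and write $S(T,f)$ for its solution set. This is the problem of [3] with a constant constraint mapping. If $E$ consists of $m\times d$ matrices and $f(t,x,y)=t(y-x)$, it is a strong vector variational inequality.

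**Definition 2.1.** (GSVEP) is *monotone* if, for all distinct $x,y\in A$ and all $t\in T(x)$, $s\in T(y)$,
$$\big(f(t,x,y)+f(s,y,x)\big)\cap\big(-P(x)-P(y)\big)\ne\emptyset .$$

The usual condition $f(t,x,y)+f(s,y,x)\subset-P(x)$ implies this one.

**Definition 2.2.** A *small perturbation* is a sequence $r_n:A\times A\to\mathbb R^m$ with $\|r_n(x,y)\|\le\delta_n\|y-x\|$ for all $x,y$, where $\delta_n\to0$. (GSVEP) is *stable* if $S(T,f)\neq\emptyset$ and
$$S(T,f)\subset\liminf_{n\to\infty}S(T,f+r_n)$$
for every small perturbation for which all the sets $S(T,f+r_n)$ are nonempty. Here $\liminf_n S_n$ is the set of limits of convergent sequences $x_n\in S_n$.

For a variational inequality with a single-valued operator, every uniformly convergent sequence $T_n\to T$ gives a small perturbation. Our upper bounds remain valid if convergence is required for a larger class of perturbations.

**Definition 2.3.** Cones $C_1,\dots,C_N$ are *opposed* if
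$$\Omega_{ij}:=\operatorname{int}C_i\cap(-\operatorname{int}C_j)\neq\emptyset\qquad\text{for all }i\ne j.$$
Let $\nu(P)$ be the supremum of the $N$ for which some cones $P(x_1),\dots,P(x_N)$ are opposed. For a cone $C$, let $\nu(C)$ be the largest number of opposed cones of the form $RC$ with $R\in SO(m)$.

**Lemma 2.4.**

(i) *Two cones $C,C'$ are opposed if and only if $C^*\cap C'^*=\{0\}$.*

(ii) *If $C^*$ covers a fraction $\omega$ of the unit sphere, then $2\le\nu(C)<1/\omega$.*

(iii) *If $P$ has a closed graph, then $\nu(P)<\infty$.*

*Proof.* (i) By separation, $\operatorname{int}C$ and $-\operatorname{int}C'$ are disjoint exactly when some $p\ne0$ is nonnegative on both $C$ and $C'$.

(ii) A rotation taking an interior vector of $C$ to its negative shows that $\nu(C)\ge2$. By (i), the duals of opposed cones cut out disjoint closed proper subsets of the sphere. The sphere is connected, so they leave a nonempty open set uncovered.

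(iii) Let $p\in\operatorname{int}P(x)^*$. Then $p\in P(x')^*$ for all $x'$ near $x$, since otherwise closedness gives a unit vector $v\in P(x)$ with $\langle p,v\rangle\le0$. Finitely many such neighborhoods cover $A$. By (i), each contains at most one point of an opposed family. □

**Lemma 2.5.** ([14]; see also [1]) *Every monotone subset of $\mathbb R^d\times\mathbb R^d$ lies in the graph of a maximal monotone mapping $M$. This graph is closed, and $M(b)$ has at most one element for all $b$ outside a Borel null set.*

## 3 Main Results

We begin with linear perturbations. For $B\in\mathbb R^{m\times d}$, let $S_B$ be the solution set obtained when $f(t,x,y)$ is replaced by $f(t,x,y)+B(y-x)$.

**Theorem 3.1.** *Let (GSVEP) be monotone. There is a countable set $D\subset A$ such that, for almost every $B$:*

(i) *$S_B\subset D$;*

(ii) *$P(x)$ and $P(y)$ are opposed for all distinct $x,y\in S_B$.*

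*Proof.* We first show that
$$x\in S_B,\quad y\in S_{B'},\quad p\in P(x)^*\cap P(y)^*\quad\Longrightarrow\quad\langle p,(B-B')(y-x)\rangle\ge0. \tag{3.1}$$
We may assume that $x\ne y$. Choose $t\in T(x)$ and $s\in T(y)$ with
$$f(t,x,y)+B(y-x)\subset P(x),\qquad f(s,y,x)+B'(x-y)\subset P(y).$$
Monotonicity gives $v\in f(t,x,y)$ and $w\in f(s,y,x)$ with $\langle p,v+w\rangle\le0$. Adding the inequalities $\langle p,v+B(y-x)\rangle\ge0$ and $\langle p,w+B'(x-y)\rangle\ge0$ proves (3.1).

(i) By (3.1), for each $p\in\mathbb Q^m\setminus\{0\}$ the set
$$\{(B^{\top}p,-x): B\in\mathbb R^{m\times d},\ x\in S_B,\ p\in P(x)^*\}$$
is monotone. Let $M_p$ be a maximal monotone extension and $Z_p$ its null set from Lemma 2.5. The fibers $M_p^{-1}(-x)$ are closed, and distinct fibers intersect only inside $Z_p$. Hence
$$D_p=\{x: M_p^{-1}(-x)\text{ has positive measure}\}$$
is countable. Put $D=A\cap\bigcup_pD_p$.

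Fix linearly independent $p,q\in\mathbb Q^m$. Define
$$U=Z_p\cup\bigcup_{x\in D_q}M_p^{-1}(-x),\qquad W=\{(b,b'):b\notin U,\ M_p(b)\cap M_q(b')\ne\emptyset\}.$$
The set $U$ is Borel, and the last condition defines a projection of a closed set, which is $\sigma$-compact. Thus $W$ is Borel. For fixed $b$, the section of $W$ is empty or equals $M_q^{-1}(-x)$ for a single $x\notin D_q$. By Fubini's theorem, $W$ is null.

The linear map $B\mapsto(B^\top p,B^\top q)$ is onto. So almost every $B$ satisfies $B^\top p\notin Z_p$ and $(B^\top p,B^\top q)\notin W$, simultaneously for all such pairs $p,q$.

Take such a $B$ and $x\in S_B$. Since $m\ge2$ and $P(x)^*$ has interior points, it contains linearly independent rational vectors $p,q$. Then $-x\in M_p(B^\top p)\cap M_q(B^\top q)$, which forces $B^\top p\in U\setminus Z_p$. Since $M_p(B^\top p)=\{-x\}$, we obtain $x\in D_q$.

(ii) Let $x,y\in D$ be distinct points whose cones are not opposed, and choose $0\neq p\in P(x)^*\cap P(y)^*$. If both points belong to $S_B\cap S_{B'}$, two applications of (3.1) give $\langle p,(B-B')(y-x)\rangle=0$. Hence the matrices $B$ with $x,y\in S_B$ lie in one affine hyperplane. Discarding countably many hyperplanes proves (ii). □

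**Theorem 3.2.** *Let $P$ be a domination structure on $A$ with $\nu(P)<\infty$.*

(i) *Every stable monotone (GSVEP) with this structure has at most $\nu(P)$ solutions.*

(ii) *Some stable monotone (GSVEP) with this structure has exactly $\nu(P)$ solutions. Its mapping $f$ can be taken single-valued, Lipschitz and independent of $t$, with $f(x,y)=-f(y,x)$.*

*Proof.* (i) Choose a solution $x_0$ and a vector $e$ with $e+\mathbb B\subset P(x_0)$. Adding $\frac1n(\|y-x_0\|-\|x-x_0\|)e$ to $f$ preserves monotonicity. Theorem 3.1, applied to the resulting problem, gives $B_n$ with $\|B_n\|\le1/n$ such that
$$r_n(x,y)=\tfrac1n(\|y-x_0\|-\|x-x_0\|)e+B_n(y-x)$$
satisfies $|S(T,f+r_n)|\le\nu(P)$. This is a small perturbation. Moreover, $r_n(x_0,y)\in P(x_0)$ for all $y$, so $x_0\in S(T,f+r_n)$. The lower limit of sets with at most $\nu(P)$ points has at most $\nu(P)$ points, and stability gives the claim.

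(ii) Let $N=\nu(P)$, and let $P(x_1),\dots,P(x_N)$ be opposed. If $N\ge2$, choose $v_{ij}=-v_{ji}\in\operatorname{int}P(x_i)$ for $i\neq j$, and put $v_{ii}=0$. Define
$$\varphi(x,y)=\sum_{i,j}\lambda_i(x)\lambda_j(y)v_{ij}, \tag{3.2}$$
where
$$\lambda_j(y)=\frac{\prod_{k\ne j}\|y-x_k\|}{\sum_l\prod_{k\ne l}\|y-x_k\|}.$$
The weights are Lipschitz and sum to one, and $\lambda_i(x_i)=1$. Also, $1-\lambda_i(y)$ is $\|y-x_i\|$ times a positive continuous function. Since $\varphi(x_i,y)=\sum_{j\ne i}\lambda_j(y)v_{ij}$, there is $c>0$ with
$$\varphi(x_i,y)+c\|y-x_i\|\mathbb B\subset P(x_i)\qquad\text{for all } i\text{ and } y\in A.\tag{3.3}$$
If $N=1$, (3.3) holds for $\varphi(x,y)=(\|y-x_1\|-\|x-x_1\|)e$ with $e\in\operatorname{int}P(x_1)$.

In both cases $\varphi$ is skew-symmetric, hence monotone. By Theorem 3.1, there is $B$ with $\|B\|\le c/2$ such that the problem with $f(x,y)=\varphi(x,y)+B(y-x)$ has at most $N$ solutions. By (3.3), these are exactly $x_1,\dots,x_N$, and they solve every perturbed problem with $\delta_n\le c/2$. □

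When the cones are rotated copies of a single cone, the maximum is reached by affine data, and the convergence takes the strongest possible form.

**Theorem 3.3.** *Let $C\subset\mathbb R^m$ be a cone, $N=\nu(C)$, and $A\subset\mathbb R^{N-1}$ a simplex with vertices $x_1,\dots,x_N$. Let $f(t,x,y)=t(y-x)$. There are a real analytic map $R:A\to SO(m)$ and an affine map $T:A\to\mathbb R^{m\times(N-1)}$ such that, for $P(x)=R(x)C$:*

(i) *$(T(x)-T(y))(x-y)=0$ for all $x,y\in A$, so the problem is monotone;*

(ii) *$S(T,f)=\{x_1,\dots,x_N\}$;*

(iii) *$S(T_n,f+r_n)=S(T,f)$ for all large $n$, whenever $(r_n)$ is a small perturbation and $T_n$ are mappings with nonempty values satisfying $\sup_{x\in A}\sup_{t\in T_n(x)}\|t-T(x)\|\to0$.*

*Proof.* Choose skew-symmetric matrices $Q_1,\dots,Q_N$ such that the cones $e^{Q_i}C$ are opposed. Let $\lambda_i$ now denote the barycentric coordinates, and put $R(x)=\exp(\sum_i\lambda_i(x)Q_i)$.

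Define $\varphi$ by (3.2) with these weights. It is skew-symmetric and affine in each variable. Hence $\varphi(x,y)=T_0(x)(y-x)$ for an affine map $T_0$ satisfying (i). Moreover, $T_0(x_i)(x_j-x_i)=v_{ij}$. By Theorem 3.1, there is a small $B$ such that the problem with $T=T_0+B$ has at most $N$ solutions and
$$T(x_i)(x_j-x_i)\in\operatorname{int}P(x_i)\qquad(j\ne i).\tag{3.4}$$
By convexity of the cones, all vertices are solutions. This proves (i) and (ii).

By (3.4) and continuity, there are $\rho>0$ and relative neighborhoods $V_i$ of $x_i$ such that, for large $n$,
$$t(x_j-x_i)+\rho\mathbb B\subset P(x)\qquad(j\ne i,\ x\in V_i,\ t\in T_n(x)).$$
Multiply by $\lambda_j(y)$ and sum over $j\ne i$. With $c=\rho/\operatorname{diam}A$, this gives
$$t(y-x_i)+c\|y-x_i\|\mathbb B\subset P(x)\qquad(y\in A,\ x\in V_i,\ t\in T_n(x)).\tag{3.5}$$
Taking $x=x_i$ shows that all vertices solve the perturbed problems for large $n$.

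Suppose that infinitely many perturbed problems have a solution $z_n$ which is not a vertex. Along a subsequence, $z_n\to z$. Passing to the limit for each fixed $y$ gives $T(z)(y-z)\in P(z)$, so $z=x_i$ for some $i$. Testing $z_n$ against $y=x_i$, we find $t_n\in T_n(z_n)$ with
$$w_n:=t_n(x_i-z_n)+r_n(z_n,x_i)\in P(z_n).$$
For large $n$, (3.5) with $x=y=z_n$ gives $-w_n\in\operatorname{int}P(z_n)$. This contradicts pointedness. □

**Remark 3.4.** The problems of Theorem 3.3 satisfy the hypothesis $(H_g)$ of [3]. Fix $e\in\operatorname{int}C$ and put $\xi(x,v)=\inf\{s:v\in sR(x)e-P(x)\}$. The gap functions
$$g_n(x)=-\inf_{t\in T_n(x)}\sup_{y\in A}\xi\big(x,-t(y-x)-r_n(x,y)\big)$$
converge uniformly to a continuous function which is negative off $S(T,f)$. So, outside any fixed neighborhood of $S(T_n,f+r_n)=S(T,f)$, they are eventually bounded above by a negative constant. This is $(H_g)$.

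Theorem 4.10 of [3] also assumes that $P$ is upper semicontinuous. For cones, this forces $P(x')\subset P(x)$ for $x'$ near $x$, by a familiar scaling argument (cf. [6]). If the values are congruent, $P$ is then locally constant and hence constant on $A$. In that case a stable monotone problem has only one solution. The large examples below therefore require going beyond that assumption.

Two examples explain the restrictions in Theorem 3.2.

**Example 3.5.** (Monotonicity is needed.) Let $P\equiv C$ and $e\in\operatorname{int}C$, and let $F\subset A$ be finite and nonempty. Put
$$f(x,y)=\big(\operatorname{dist}(y,F)-\operatorname{dist}(x,F)+\tfrac12\|y-x\|\big)e .$$
A point outside $F$ fails against a nearest point of $F$. The points of $F$ satisfy an inclusion of the form (3.3). So the problem is stable with solution set $F$, although $\nu(P)=1$.

**Example 3.6.** (Moving constraints must be restricted.) In the quasi-equilibrium problem of [3], take $K(x)=\{x\}$ and $f=0$. Every point of $A$ remains a solution under every small perturbation.

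## 4 Painlevé-Kuratowski convergence for rotating Pareto cones

It remains to estimate $\nu(C)$. The $2^m$ coordinate orthants touch along their faces, so they do not form an opposed family. Passing from opposed cones $C_i$ to the cones $C_i\times\mathbb R_\pm$ fails for the same reason. We introduce an additional structure which allows the doubled cones to be twisted apart and which survives the doubling.

**Definition 4.1.** Cones $C_1,\dots,C_N\subset\mathbb R^m$ form a *pinwheel* if there are $a_1,\dots,a_N\in\mathbb R^m$ such that, for all $i\ne j$, the functional $\langle a_i-a_j,\cdot\rangle$ takes both positive and negative values on $\Omega_{ij}$.

A pinwheel is opposed. Since $\Omega_{ij}$ is open and convex, the condition says that $a_i-a_j$ is nonzero and orthogonal to some vector of $\Omega_{ij}$.

**Lemma 4.2.** *If $C_1,\dots,C_N$ form a pinwheel in $\mathbb R^m$, then suitable rotations of the $2N$ cones $C_i\times\sigma\mathbb R_+$, $\sigma=\pm1$, form a pinwheel in $\mathbb R^{m+1}$.*

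*Proof.* **Step 1: test vectors.** Choose $u_i\in C_i^*\setminus\{0\}$. Then $\langle u_i-u_j,v\rangle>0$ for $v\in\Omega_{ij}$. For $s>0$, put
$$a_i^\sigma=a_i-\sigma su_i .$$
Let $i\ne j$ and $\sigma,\tau\in\{\pm1\}$. Call $(v,h)\in\Omega_{ij}\times\mathbb R$ *admissible* for these indices if
$$\sigma(h+\langle a_i,v\rangle)>0>\tau(h+\langle a_j,v\rangle).\tag{4.1}$$
If $\tau=-\sigma$, every $v\in\Omega_{ij}$ has an admissible $h$: take $\sigma h$ large. If $\tau=\sigma$, every $v\in\Omega_{ij}$ with $\sigma\langle a_i-a_j,v\rangle>0$ has one: take $h=-\frac12\langle a_i+a_j,v\rangle$.

We claim that, for small $s$, the quantity $\langle a_i^\sigma-a_j^\tau,v\rangle$ takes both signs on admissible pairs. Fix $v^\pm\in\Omega_{ij}$ with $\pm\langle a_i-a_j,v^\pm\rangle>0$. Choose one $s>0$ so small that
$$\pm\langle a_i^\sigma-a_j^\tau,v^\pm\rangle>0$$
for all choices of the indices. This settles the case $\tau=-\sigma$.

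If $\tau=\sigma$, the vector $v^\sigma$ has an admissible $h$ and gives the sign $\sigma$. The segment $[v^-,v^+]$ contains a zero of $\langle a_i-a_j,\cdot\rangle$. Moving slightly from this zero toward $v^\sigma$, we find $v\in\Omega_{ij}$ with
$$0<\sigma\langle a_i-a_j,v\rangle<s\langle u_i-u_j,v\rangle.$$
This $v$ has an admissible $h$, and
$$\sigma\langle a_i^\sigma-a_j^\sigma,v\rangle=\sigma\langle a_i-a_j,v\rangle-s\langle u_i-u_j,v\rangle<0 .$$
The claim follows. For each choice of the indices, fix two admissible pairs giving opposite signs.

**Step 2: cones with different indices $i,j$.** For $a\in\mathbb R^m$, define a skew-symmetric operator on $\mathbb R^m\times\mathbb R$ by $L_a(v,h)=(ha,-\langle a,v\rangle)$. For $\varepsilon>0$, put
$$R_i=\exp(\varepsilon L_{a_i}),\qquad \widetilde C_i^\sigma=R_i(C_i\times\sigma\mathbb R_+),\qquad b_i^\sigma=R_i(a_i^\sigma,0).$$
Let $(v,h)$ be one of the fixed pairs, and put $z=(v,\varepsilon h)$. For $k=i,j$,
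$$R_k^{-1}z=\big(v,\ \varepsilon(h+\langle a_k,v\rangle)\big)+O(\varepsilon^2).$$
By (4.1), for small $\varepsilon$ we have
$$z\in\operatorname{int}\widetilde C_i^\sigma\cap(-\operatorname{int}\widetilde C_j^\tau).\tag{4.2}$$
Also, $\langle b_i^\sigma-b_j^\tau,z\rangle\to\langle a_i^\sigma-a_j^\tau,v\rangle$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that (4.2) and the required signs hold for all of the finitely many test vectors.

**Step 3: the two cones with the same index $i$.** Choose unit vectors $w_i\in\operatorname{int}C_i$. For $0<\eta<\pi/2$, put
$$C_i^\sigma=R_i\exp(-\sigma\eta L_{w_i})(C_i\times\sigma\mathbb R_+).$$
For small $\eta$, the inclusions (4.2) remain true for these cones. Hence the vectors $b_i^\sigma$ satisfy the pinwheel condition whenever $i\ne j$.

Finally,
$$\exp(\sigma\eta L_{w_i})(0,\sigma)=\big((\sin\eta)w_i,\ \sigma\cos\eta\big)\in\operatorname{int}(C_i\times\sigma\mathbb R_+).$$
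Therefore $R_i(0,1)\in\operatorname{int}C_i^+\cap(-\operatorname{int}C_i^-)$. This vector is orthogonal to $b_i^+-b_i^-=R_i(-2su_i,0)\ne0$, which is the remaining pinwheel condition. □

For $0<\theta<\pi$, let $W_\theta\subset\mathbb R^2$ be a sector of angle $\theta$, and put $C_\theta^m=W_\theta\times\mathbb R^{m-2}_+$. The Pareto cone corresponds to $\theta=\pi/2$.

**Theorem 4.3.** *Let $\kappa=2\pi/(\pi-\theta)$, and let $k$ be the largest integer smaller than $\kappa$. For every $m\ge2$,*
$$k\,2^{m-2}\le\nu(C_\theta^m)<\kappa\,2^{m-2}.$$
*In particular, $\nu(C^m_\theta)=k\,2^{m-2}$ if $\kappa\le k+2^{2-m}$, and*
$$3\cdot2^{m-2}\le\nu(\mathbb R^m_+)\le2^m-1 .$$

*Proof.* The dual of $W_\theta$ has angle $\pi-\theta$. So the dual of $C_\theta^m$ covers the fraction $2^{2-m}/\kappa$ of the sphere, and Lemma 2.4 gives the upper bound.

For the lower bound, take $k$ equally spaced unit vectors $u_1,\dots,u_k$ in the plane. Let $C_i$ be the sector of angle $\theta$ bisected by $u_i$. The angle between $u_i-u_j$ and $u_i$ is at most $\pi/2-\pi/k<\theta/2$, so $u_i-u_j\in\Omega_{ij}$. Let $a_i$ be $u_i$ turned counterclockwise through a right angle. Then $a_i-a_j$ is nonzero and orthogonal to $u_i-u_j$, so the sectors form a pinwheel.

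Applying Lemma 4.2 a total of $m-2$ times gives $k2^{m-2}$ opposed cones congruent to $C_\theta^m$. This cone has a reflection symmetry, so all of them are rotated copies of it. □

For the Pareto cone the two bounds agree when $m=2$. When $m=3$, a planarity argument shows that the construction is again optimal.

**Theorem 4.4.** $\nu(\mathbb R^3_+)=6$.

*Proof.* Suppose that $O_1,\dots,O_7$ are opposed rotated copies of $\mathbb R^3_+$. Regard them as closed triangles on the unit sphere. They are self-dual, so they are pairwise disjoint by Lemma 2.4. By definition, the interiors of $O_i$ and $-O_j$ meet for $i\ne j$.

After small rotations, we may assume that no vertex of $O_i$ is orthogonal to a vertex of $O_j$ for $i\ne j$. Then no vertex of $\pm O_j$ lies on a great circle carrying a side of $\pm O_i$.

Among the fourteen triangles $\pm O_i$, the intersecting pairs are exactly the 42 pairs $\{O_i,-O_j\}$ with $i\ne j$. No point belongs to three triangles. Call an intersecting pair *simple* if one triangle contains a vertex of the other, and *crossing* otherwise.

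**Step 1: each triangle belongs to at most one crossing pair.** Let $\{\Delta,\Delta'\}$ be crossing. The convex polygon $\Delta\cap\Delta'$ contains no vertex of either triangle. Its edges therefore lie alternately on $\partial\Delta$ and $\partial\Delta'$, and it has four or six edges.

Suppose that it has four. Then two sides of $\Delta$ both cross two sides of $\Delta'$. Take the vertices of $\Delta$ as a basis $e_1,e_2,e_3$, with $e_1$ the common vertex of its two sides. The two sides of $\Delta'$ lie in $q^\perp$ and $q'^\perp$, where $q,q'$ are distinct vertices of $\Delta'$. Each of these planes strictly separates $e_1$ from $e_2$ and $e_3$. So both $q$ and $q'$ have coordinate signs $\pm(+,-,-)$, which contradicts $\langle q,q'\rangle=0$.

Thus $\Delta\cap\Delta'$ is a hexagon with an edge on each side of $\Delta$. The set $\Delta\setminus\Delta'$ has three components, one at each corner, and each meets only two sides of $\Delta$. It cannot contain a second such hexagon. This proves the claim.

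The pair $\{O_i,-O_j\}$ is crossing exactly when $\{O_j,-O_i\}$ is. So the corresponding index pairs $\{i,j\}$ form a matching on seven indices. Let $k\le3$ be its size. There are then $2k$ crossing pairs.

**Step 2: cutting a simple pair.** Suppose that a vertex $q$ of $\Delta'$ lies in $\Delta$, hence in $\operatorname{int}\Delta$. By self-duality, $\Delta$ and $\operatorname{int}\Delta'$ lie in the open hemisphere centered at $q$. Project this hemisphere centrally onto its tangent plane at $q$. Then $\Delta$ becomes a bounded triangle with the origin in its interior, and $\Delta'$ becomes the first quadrant.

Let $(\alpha,0)$ and $(0,\beta)$ be the points where the positive axes leave $\Delta$. Put $\ell(z)=z_1/\alpha+z_2/\beta$. By convexity, the part of the quadrant where $\ell\le1$ lies in $\Delta$.

Conversely, every $z\in\Delta$ with $\ell(z)>1$ lies in the quadrant. Indeed, if $z_2<0$, the segment from $z$ to $(0,\beta)$ would meet the first axis beyond $(\alpha,0)$. The case $z_1<0$ is symmetric. By taking limits, points of $\operatorname{int}\Delta$ with $\ell=1$ also lie in the quadrant.

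The line $\ell=1$ determines a great circle. Let $H(\Delta,\Delta')$ be the open hemisphere bounded by it and containing $q$, and let $H(\Delta',\Delta)$ be the opposite one. We have shown that
$$\operatorname{int}\Delta\setminus\Delta'\subset H(\Delta,\Delta'),\qquad \operatorname{int}\Delta'\setminus\Delta\subset H(\Delta',\Delta).\tag{4.3}$$
The point $(\alpha/2,\beta/2)$ belongs to both triangles. A small disc around it meets no third triangle, and the great circle divides it into two open halves contained in
$$\operatorname{int}\Delta\cap H(\Delta,\Delta')\quad\text{and}\quad\operatorname{int}\Delta'\cap H(\Delta',\Delta).\tag{4.4}$$
Fix one such cut for each simple pair.

**Step 3: a planar graph with too many edges.** Define the *core* of $\Delta$ as the intersection of $\operatorname{int}\Delta$ with all $H(\Delta,\Delta')$ for which $\{\Delta,\Delta'\}$ is simple. Cores are open and spherically convex.

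The cores of a simple pair are disjoint. By (4.3) and (4.4), they contain the two halves of a disc, so they share a boundary arc. By (4.3), the cores of a crossing pair both contain the interior of its hexagon.

Merge the two cores of each crossing pair. We obtain $14-2k$ disjoint connected open polygonal regions. Join two regions whenever they contain the cores of a simple pair. Joined regions share a boundary arc, so this graph is planar.

There are $42-2k$ simple pairs. Each region comes from at most one triangle $O_i$ and at most one triangle $-O_j$. Hence two regions are joined by at most two simple pairs, and by two only if both are merged regions. Antipodal merged regions are not joined at all. The number of distinct edges is therefore at least
$$42-2k-\left(\binom{2k}{2}-k\right)=42-2k^2 .$$
Euler's formula allows at most $3(14-2k)-6=36-6k$ edges. Hence $k(k-3)\ge3$, which is false for $0\le k\le3$.

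So $\nu(\mathbb R^3_+)\le6$, and Theorem 4.3 gives equality. □

**Remark 4.5.** Six solutions cannot be obtained from a stable vector optimization problem. Let $f(x,y)=F(y)-F(x)$, and let all cones be rotated orthants. The perturbed mappings in the proof of Theorem 3.2(i) again have the form $F_n(y)-F_n(x)$. The set $D$ of Theorem 3.1 is countable and boundaries of cones are null. So $B_n$ can also be chosen to make $F_n(y)-F_n(x)\notin\partial P(x)$ for all distinct $x,y\in D$.

Two interior vectors of an orthant have a positive inner product. Hence $F_n$ maps the perturbed solution set injectively onto an acute set. Acute sets in $\mathbb R^3$ have at most five points [4], so for $m=3$ a stable problem of this form has at most five solutions.

Combining Theorems 3.2, 3.3, 4.3 and 4.4 gives the final result.

**Corollary 4.6.** *Let $C\subset\mathbb R^m$, $m\ge2$, be a cone. Consider all stable monotone problems (GSVEP), in all dimensions $d$, whose cones $P(x)$ are rotated copies of $C$. The largest number of solutions of such a problem is $\nu(C)$. It is attained by an affine variational inequality on a simplex, whose solution sets converge in the Painlevé-Kuratowski sense under every small perturbation. This number is:*

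(i) *$m+1$ for the Lorentz cone;*

(ii) *$3$ for $\mathbb R^2_+$ and $6$ for $\mathbb R^3_+$;*

(iii) *between $3\cdot2^{m-2}$ and $2^m-1$ for $\mathbb R^m_+$;*

(iv) *exactly $2^m$ for $C^m_\theta$ when $4<2\pi/(\pi-\theta)\le4+2^{2-m}$.*

*Proof.* Only (i) remains. The Lorentz cone is self-dual with half-angle $\pi/4$. Two rotated copies are therefore opposed exactly when their axes form an obtuse angle. It is classical that the largest number of vectors in $\mathbb R^m$ with pairwise negative inner products is $m+1$. □

## References

[1] G. Alberti, L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230, 259-316 (1999).

[2] L.Q. Anh, T. Bantaojai, N.V. Hung, V.M. Tam, R. Wangkeeree, Painlevé-Kuratowski convergences of the solution sets for generalized vector quasi-equilibrium problems, Comput. Appl. Math. 37, 3832-3845 (2018).

[3] T. Bantaojai, R. Wangkeeree, Painlevé-Kuratowski convergence of solution sets for generalized strong vector quasi-equilibrium problem with domination structure, Thai J. Math., Special Issue (ACFPTO2018), 396-416 (2018).

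[4] H.T. Croft, On 6-point configurations in 3-space, J. London Math. Soc. 36, 289-306 (1961).

[5] L. Danzer, B. Grünbaum, Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V.L. Klee, Math. Z. 79, 95-99 (1962).

[6] G. Eichfelder, Variable Ordering Structures in Vector Optimization, Springer, Berlin (2014).

[7] Z.M. Fang, S.J. Li, K.L. Teo, Painlevé-Kuratowski convergences for the solution sets of set-valued weak vector variational inequalities, J. Inequal. Appl. (2008).

[8] J. Fu, S. Wang, Generalized strong vector quasi-equilibrium problem with domination structure, J. Global Optim. 55, 839-847 (2013).

[9] B. Gerencsér, V. Harangi, Acute sets of exponentially optimal size, Discrete Comput. Geom. 62, 775-780 (2019).

[10] B. Gerencsér, V. Harangi, An improved upper bound for acute sets, arXiv:2612.04183 (2026).

[11] F.M. de Oliveira Filho, A. Spomer, F. Vallentin, Bounding the density of spherical polygon packings, arXiv:2604.21451 (2026).

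[12] D.T. Peng, J. Yu, N.H. Xiu, Generic uniqueness of solutions for a class of vector Ky Fan inequalities, J. Optim. Theory Appl. 155, 165-179 (2012).

[13] A. Uderzo, Conditions for the stability of ideal efficient solutions in parametric vector optimization via set-valued inclusions, J. Global Optim. 85, 917-940 (2023).

[14] E.H. Zarantonello, Dense single-valuedness of monotone operators, Israel J. Math. 15, 158-166 (1973).

[15] J. Zhao, The lower semicontinuity of optimal solution sets, J. Math. Anal. Appl. 207, 240-254 (1997).
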